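\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{Linear-time algebraic solving through a zero forcing set\\ needs almost quadratic space over the complex numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F$ be a subfield of $\C$, and let $A\in\F^{n\times n}$ have $m$ non-zero elements and a given zero forcing set of size $k$. Wang, Xu and Zhou store $O(k^2)$ field elements beside $A$, and then solve each system $Ax=b$ in $O(k^2+m)$ time. We prove that the exponent in their space bound is optimal for algebraic data structures that handle all directed graphs. With $O(k^{2-\varepsilon})$ stored elements, the coefficient of $m$ in the query time must be $\Omega((\log k)^{\varepsilon/17})$. The bound is unconditional, and it allows unlimited preprocessing time and working memory.
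\end{abstract}

\section{Introduction}

One often has to solve $Ax=b$ for a single matrix $A$ and many vectors $b$. It then pays to preprocess $A$ and keep a table beside it. We ask how small the table can be if every system must be solved in time linear in $m$, the number of non-zero elements of $A$.

Zero forcing sets, which come from the study of maximum nullity \cite{AIM,Barioli}, give an upper bound. Wang, Xu and Zhou \cite{WXZ} extended light chasing, a method for the lights out game, to any matrix with a zero forcing set of size $k$. They reduce $A$ to a $k\times k$ \emph{core matrix}, which takes $O(mk)$ time to find. A factorization of this matrix is a table of size $O(k^2)$ that gives query time $O(k^2+m)$, for every field and every directed graph. Smaller tables are possible if queries may be slower. Multiplying the core matrix by a vector takes $O(m)$ time, and Wiedemann's algorithm \cite{Wiedemann} needs $O(k)$ such products and no table. Block Krylov representations of the inverse \cite{EGGSV} lie between these extremes.

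The known lower bounds do not decide whether this slowdown is necessary. Bounds on the number of matrix-vector products \cite{DEM} do not apply to an algorithm that reads the elements of $A$. Bounds for systematic data structures \cite{GM,CKL,GHLPY} count probes, so they cannot exceed the input size. Andrews \cite{Andrews}, building on \cite{AF}, proved in characteristic zero that non-zero polynomials vanishing on all matrices of low rank are as hard as matrix multiplication. However, matrix multiplication is not known to take superlinear time.

For general arithmetic computation, the classical source of superlinear bounds is the degree method of Strassen and Baur \cite{Strassen,BS}. Multihomogeneous versions of it were recently applied to determinantal complexity by Sheshadri \cite{Sheshadri} and by Kumar and Volk \cite{KV}. Our proof also uses this method, but there are two obstacles. First, a solution of $Ax=b$ is defined by quadratic equations that can be checked in $O(m)$ time, so its degree is too small. Second, the table can contain the essential part of the answer to any one query.

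\paragraph{Our contribution}
We show that a linear query time needs a table of almost quadratic size. The model is the algebraic model of \cite{WXZ}, which we make precise in Section~\ref{sec:prelim}.

\begin{restatable}[Main]{theorem}{main}\label{thm:main}
Let $\F$ be a subfield of $\C$. Consider an algebraic data structure over $\F$ that solves $Ax=b$ for all directed graphs. Suppose that, for a zero forcing set of size $k$, it has size $s(k)$ and query time at most $c(k)m+d(k)$, where $c\geq 1$ is non-decreasing and $d\geq0$ is arbitrary.
\begin{enumerate}
\item If $s(k)=O(k^{2-\varepsilon})$ for some $0<\varepsilon<1$, then $c(k)=\Omega((\log k)^{\varepsilon/17})$.
\item If $c$ is constant, then there is a constant $\beta$ such that $s(k)\geq k^{2-\beta/\log\log k}$ for infinitely many $k$.
\item If $s(k)=O(k^{1+1/2200})$, then $c(k)=\Omega(\log k)$.
\end{enumerate}
\end{restatable}

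Hence, in this setting, the size $O(k^2)$ in \cite{WXZ} cannot be lowered to $O(k^{2-\varepsilon})$ while the query time stays $O(k^2+m)$. The third statement with $s=0$ also shows that the factor $k$ in their preprocessing time cannot become $o(\log k)$. The hard matrices have $m$ much larger than $k$.

The proof uses the data structure to compress the trace of a core matrix. As is usual for algorithms with advice \cite{Yao,GM}, we ask more queries than the table can answer, here about $t=2s/k$. After differentiating with respect to $b$, these queries share one linear computation. They define a new trace, of a matrix of order $t+1$, whose gradient encodes the gradient of the old trace. We then apply the data structure to the new trace and repeat. After $O(1/\varepsilon)$ rounds the order is a tiny power of $k$, which contradicts a degree bound.

\section{Preliminaries}\label{sec:prelim}

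We write $[n]=\{1,\ldots,n\}$, take logarithms to base $2$, and fix a subfield $\F$ of $\C$. The \emph{graph} of $A\in\F^{n\times n}$ has vertex set $[n]$ and an edge $(i,j)$ whenever $A_{i,j}\neq0$. Color a set $Z$ of vertices blue, and repeatedly let a blue vertex with a unique non-blue out-neighbor turn that neighbor blue. The set $Z$ is a \emph{zero forcing set} if every vertex becomes blue.

A \emph{program} is a sequence of steps, each applying one of $+,-,\times,/$ to inputs, constants from $\F$, or earlier steps. An \emph{algebraic data structure} of size $s(k)$ provides a finite set of programs for each graph and each of its zero forcing sets $Z$, where $k=|Z|$. The inputs of a program are the non-zero elements of $A$, a table $a\in\F^{s(k)}$, and $b$. We require only the following.
\begin{quote}
For every non-singular $A$ with this graph, there is a table $a$ such that, for every $b$, at least one of the programs outputs $(A^{-1}b)_Z$ without dividing by zero.
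\end{quote}
The \emph{query time} is the length of the longest program. An algorithm with unit-cost field operations fits this definition, with one program for each computation path. In particular, it may use zero tests, comparisons, random bits, and finitely many additional stored bits. The table may be an arbitrary function of $A$.

\paragraph{Networks and traces}
A \emph{network} of order $\kappa$ is an acyclic directed multigraph with $\kappa$ input nodes and $\kappa$ further output nodes. Inputs have no incoming edges, and outputs have no outgoing edges. Each edge has a weight in $\F[v_1,\ldots,v_p]$, and the weights are computed by a division-free program. The \emph{cost} is the total number of variables, nodes, edges and program steps. The \emph{transfer matrix} $C(v)$ has as its $(i,j)$ element the sum, over all paths from input $j$ to output $i$, of the product of the weights. We call $\tr C(v)$ a \emph{trace polynomial} of that order and cost.

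The next proposition realizes a transfer matrix as a core matrix.

\begin{proposition}\label{pro:network}
Consider a network of order $k$ and cost $Q$, with transfer matrix $C(v)$. There is a square matrix $A(v)$ with at most $Q$ non-zero polynomial elements, computable in $O(Q)$ steps, such that the following statements hold.
\begin{enumerate}
\item The set $Z=[k]$ is a zero forcing set of $A(v)$.
\item If $C(v)$ is non-singular, then so is $A(v)$, and for every $b\in\F^k$ the solution of $A(v)x=(0,b)$ satisfies $C(v)x_Z=b$.
\end{enumerate}
\end{proposition}
\begin{proof}
Number the nodes $1,\ldots,n$ in topological order, with the inputs first and the outputs last. Let $w_{i,j}$ be the total weight of the edges from $j$ to $i$. For $i>k$, let row $i-k$ of $A$ be the linear form $x_i-\sum_{j<i}w_{i,j}x_j$. For $i>n-k$, let row $i$ be the form $x_i$. When $1,\ldots,i-1$ are blue, vertex $i-k$ forces $i$. The first $n-k$ equations determine $x$ from $x_Z$ by evaluating the network, and the last $k$ equations then read $C(v)x_Z=b$.
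\end{proof}

For a polynomial $g$ in $p$ variables, let $\Gamma(g)=\{(v,\nabla g(v)):v\in\C^p\}$. We say that $g$ \emph{covers} $f$ if the variables of $f$ can be identified with some of the variables of $g$ so that $\Gamma(f)$ lies in the closure of the projection of $\Gamma(g)$ onto these variables and their partial derivatives. Covering is transitive.

Let $g^{\oplus L}$ be the sum of $L$ copies of $g$ on disjoint variables. Then $\Gamma(g^{\oplus L})=\Gamma(g)^L$, so $g^{\oplus L}$ covers $f^{\oplus L}$ whenever $g$ covers $f$. If $g$ is a trace polynomial, then $g^{\oplus L}$ is one of the same order and at most $L$ times the cost, since the copies of the network can share their inputs and outputs.

\paragraph{Varieties}
Varieties are closed subsets of complex affine space. The degree of a variety is the sum of the degrees of its irreducible components. The Zariski and Euclidean closures of a constructible set agree. We also use the following standard facts, see \cite[Chapter~8]{BCS}, \cite[Section~8.4]{Fulton} and \cite[Section~I.7]{Hartshorne}.
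\begin{enumerate}
\item[(F1)] We have $\deg(V\cap V')\leq\deg V\deg V'$. The closure of a linear projection of $V$ has degree at most $\deg V$.
\item[(F2)] If $V$ is irreducible of dimension $p$, the image of $V\times\C^N$ under the Segre map $(x,y)\mapsto(x,y,x\otimes y)$ has degree $\binom{N+p}{p}\deg V$.
\item[(F3)] If irreducible varieties $V,V'\subseteq\C^N$ meet, then $\dim(V\cap V')\geq\dim V+\dim V'-N$.
\end{enumerate}

The next lemma is a well-known form of the Schwartz--Zippel bound.

\begin{lemma}\label{lem:grid}
Let $\dim V\leq r$. A subset of $V$ on which every coordinate takes at most $\Delta\geq1$ values has at most $\Delta^r\deg V$ points.
\end{lemma}
\begin{proof}
We may assume that $V$ is irreducible and is not a point. Some coordinate is then non-constant on $V$. The subset lies in at most $\Delta$ level sets of this coordinate, each of dimension at most $r-1$ and degree at most $\deg V$. Now use induction.
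\end{proof}

We need a Lagrange multiplier rule that holds at singular points. The first half of its proof is a classical fact about limits of tangent spaces, see \cite{LT}. The second half is McShane's penalty argument \cite{McShane}. For a smooth function $\Psi:\C^N\to\mathbb{R}$, let $\partial\Psi$ be its vector of Wirtinger derivatives, so that $\Psi(x+e)=\Psi(x)+2\re(\partial\Psi(x)^Te)+o(\|e\|)$.

\begin{lemma}\label{lem:multiplier}
Let $h$ be a vector of polynomials on $\C^N$ with Jacobian $h'$, and let $\W$ be an irreducible component of $\{h=0\}$. If a smooth real function $\Psi$ attains its minimum over $\W$ at $x^*$, then $(x^*,\partial\Psi(x^*))$ is a limit of pairs $(x,h'(x)^Tu)$, where $x\in\C^N$ and $u$ is a complex vector.
\end{lemma}
\begin{proof}
Put $\lambda=\partial\Psi(x^*)$ and $r=\dim\W$. Call a point of $\W$ \emph{good} if it is smooth and lies on no other component. Call a vector $\mu$ \emph{conormal} at such a point if $\mu^Te=0$ for all tangent vectors $e$.

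We first approximate $(x^*,\lambda)$ by good points with conormal vectors. The closure of $\{(v,\tau):\tau\neq0,\ x^*+\tau v\in\W\}$ is irreducible of dimension $r+1$, and it contains $(0,0)$. Pass to its normalization, which is finite over it and smooth in codimension one. At a general point of a component of $\{\tau=0\}$, there are local coordinates $(\zeta,w)\in\C\times\C^r$ such that $\tau=\zeta^j$ for some $j\geq1$, and $w\mapsto v(0,w)$ is an immersion.

The points $x^*+\zeta^jv(\zeta,w)$ lie in $\W$. By minimality,
\[
2\re\bigl(\zeta^j\lambda^Tv(0,w)\bigr)+o(|\zeta|^j)\geq0
\]
for all small complex $\zeta$. Thus $\lambda^Tv(0,w)=0$ for all $w$, and $\lambda$ annihilates the image of $\partial_wv(0,0)$. For small $\zeta\neq0$, the map $w\mapsto x^*+\zeta^jv(\zeta,w)$ is an $r$-dimensional immersion into $\W$, so a dense set of $w$ gives good points. The tangent space at such a point is the image of $\partial_wv(\zeta,w)$. It tends to the image of $\partial_wv(0,0)$ as $(\zeta,w)\to0$, which gives the required approximation.

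It remains to approximate $(x^0,\mu)$, where $x^0$ is good and $\mu$ is conormal. On a small closed ball around $x^0$, the set $\{h=0\}$ equals $\W$, and $|\mu^T(x-x^0)|=O(\|x-x^0\|^2)$ on this set. For a large constant $\rho$, the function
\[
\Theta(x)=2\re\bigl(\mu^T(x-x^0)\bigr)+\rho\|x-x^0\|^2
\]
is therefore positive on this set except at $x^0$. Let $x^i$ minimize $\Theta+i\|h\|^2$ over the ball, for $i=1,2,\ldots$. The minimum is at most $0$, so every limit point has $h=0$ and $\Theta\leq0$. Hence $x^i\to x^0$. For large $i$ the point $x^i$ is interior, and
\[
\mu+\rho\,\overline{(x^i-x^0)}+i\,h'(x^i)^T\,\overline{h(x^i)}=0.
\]
Taking $u^i=-i\,\overline{h(x^i)}$, with $i$ the integer index, gives $h'(x^i)^Tu^i\to\mu$.
\end{proof}

\section{Compressing a trace through a small data structure}\label{sec:compress}

In this section we turn a data structure into an operation that lowers the order of a trace polynomial. We first derive equations on a core matrix from a query program. We then use these equations to build the new trace polynomial.

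Throughout the section, we fix $k=2\kappa$ and a data structure that has size $s$ and query time $cm+d$ for zero forcing sets of size $k$, where $c\geq1$. We also fix an integer $t$ with
\begin{equation}\label{eq:t}
2\leq t<\kappa\qquad\text{and}\qquad(t-1)\kappa>s+1.
\end{equation}
In particular, $s<k^2$. Let $g=\tr C(v)$ have order $\kappa$, cost $Q$ and $p$ variables, and let $M>k^2$ be an integer. All constants hidden in this section are absolute.

\subsection{Core matrix}

Take $M$ copies $v^1,\ldots,v^M$ of the variables of $g$. Take matrices of new variables $R_i$ of size $k\times\kappa$, $S_i$ of size $\kappa\times k$, and $X$ of size $k\times k$. Put $z=(v^i,R_i,S_i)_{i\in[M]}$ and $\xi=(X,z)$, and define
\[
E(z)=\sum_{i=1}^MR_i\,C(v^i)\,S_i,\qquad B(\xi)=X+E(z).
\]
The matrix $B$ is the transfer matrix of a network of order $k$ and cost $O(M(Q+k^2))$. Let $A(\xi)$ be the matrix from Proposition~\ref{pro:network}. The first lemma extracts one polynomial identity from the data structure.

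\begin{lemma}\label{lem:generic}
There are a vector $\Phi(\xi,a,b)$ of $k$ polynomials over $\F$, a polynomial $D(\xi,a,b)$ over $\F$, a vector $b^0\in\F^k$, and an irreducible variety $W$ of pairs $(\xi,a)$ with the following properties.
\begin{enumerate}
\item The projection of $W$ to the space of $\xi$ is dense.
\item The vector $H=B\Phi-Db$ vanishes on $W\times\C^k$, and $D_0=D(\xi,a,b^0)$ is not identically zero on $W$.
\item A division-free program computes $H$ and $D$ in $O(cM(Q+k^2)+d)$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega$ be the set of points $\xi$ over $\F$ at which $B$ is non-singular and no non-zero polynomial element of $A$ vanishes. It is Zariski dense. All matrices $A(\xi)$ with $\xi\in\Omega$ have the same graph, so they use the same finite set of programs. Let $a(\xi)$ be the table of $A(\xi)$.

Consider the queries $(0,b)$ with $b\in\F^k$. If a Zariski dense subset of affine space is a finite union of sets, then one of these sets is dense. Hence, for each $\xi\in\Omega$, some program is correct for a dense set of $b$. For the same reason, one program has this property for all $\xi$ in a dense set $\Omega'\subseteq\Omega$.

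Simulate this program on $A(\xi)$, $a$ and $(0,b)$, keeping a numerator and a denominator for every step. Bring its $k$ outputs to a common denominator. We obtain $\Phi$ and $D$ such that, whenever the program does not divide by zero, $D\neq0$ and the output is $\Phi/D$. The product $B\Phi$ is computed by evaluating the network, which proves the third property.

For $\xi\in\Omega'$, the polynomial $H(\xi,a(\xi),\cdot)$ vanishes on a dense set, so it is zero. The polynomial $D(\xi,a(\xi),\cdot)$ is not zero. Let $W$ be an irreducible component of the Zariski closure of $\{(\xi,a(\xi)):\xi\in\Omega'\}$ whose projection is dense. It contains one of these points, and we choose $b^0$ so that $D_0$ is non-zero there.
\end{proof}

For $j\in[t]$, let $e_j$ be the $j$th unit vector, and let
\begin{equation}\label{eq:H}
H_j(\xi,a)=\frac{\partial H}{\partial b_j}=B\,\frac{\partial\Phi}{\partial b_j}-\frac{\partial D}{\partial b_j}\,b^0-D_0\,e_j,
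\end{equation}
where all derivatives are evaluated at $b=b^0$. With one more variable $y$, define
\[
h(\xi,a,y)=(H_1,\ldots,H_t,\ yD_0-1).
\]
The points $(\xi,a,1/D_0)$ with $(\xi,a)\in W$ and $D_0\neq0$ form an irreducible subset of $\{h=0\}$. Let $\W$ be an irreducible component of $\{h=0\}$ that contains them. Its projection to the space of $\xi$ is dense, so $\W$ has codimension at most $s+1$.

The next lemma is where we use that the table is small.

\begin{lemma}\label{lem:rank}
At every point of $\W$, we have $\rank B\geq\kappa$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the variety of $k\times k$ matrices of rank at most $\kappa-1$. It is irreducible, of dimension $(\kappa-1)(\kappa+1)+(\kappa-1)k$. Let $\Sigma'\subseteq\Sigma$ consist of the matrices whose column space contains a hyperplane of the span of $e_1,\ldots,e_t$. Such a matrix is obtained by choosing the hyperplane, then a $(\kappa-1)$-dimensional space containing it, and then $k$ columns in that space. Thus
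\[
\dim\Sigma'\leq(t-1)+(\kappa-t)(\kappa+1)+(\kappa-1)k=\dim\Sigma-(t-1)\kappa.
\]

Since $X=B-E(z)$, we can use $(B,z,a,y)$ as coordinates. Suppose $\W$ meets $\{B\in\Sigma\}$. By (F3), the intersection has codimension at most $s+1$ in $\{B\in\Sigma\}$. On $\W$ we have $D_0\neq0$, so \eqref{eq:H} shows that $e_1,\ldots,e_t$ lie in the span of $b^0$ and the columns of $B$. The intersection is therefore contained in $\{B\in\Sigma'\}$. This gives $(t-1)\kappa\leq s+1$, contrary to \eqref{eq:t}.
\end{proof}

\subsection{The reduction}

Take vectors $u_1,\ldots,u_t$ of $k$ new variables each, and one more variable $u_0$. The output of the reduction is
\[
\widetilde g=\sum_{j=1}^tu_j^TH_j+u_0(yD_0-1).
\]
Here the elements of the table $a$ are variables too. The construction is summarized in Figure~\ref{fig:compress}.

\begin{figure}[ht]
\centering
\fbox{\begin{tabular}{l}
\textsc{Compress}$(g,M,t)$\\
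\quad $B\gets X+\sum_{i=1}^MR_i\,C(v^i)\,S_i$\\
\quad $A\gets$ the matrix of Proposition~\ref{pro:network} for $B$\\
\quad $\Phi,D,b^0\gets$ the data of Lemma~\ref{lem:generic} for the query $Ax=(0,b)$\\
\quad $H_j\gets\partial(B\Phi-Db)/\partial b_j$ at $b=b^0$, for $j\in[t]$\\
\quad return $\sum_ju_j^TH_j+u_0(yD_0-1)$
\end{tabular}}
\caption{Lower the order of a trace polynomial.}\label{fig:compress}
\end{figure}

\begin{lemma}\label{lem:cost}
The polynomial $\widetilde g$ is a trace polynomial of order $t+1$, with $M(p+k^2)+O(k^2)$ variables and cost $O(cM(Q+k^2)+d)$.
\end{lemma}
\begin{proof}
The vector $z$ has $M(p+k^2)$ coordinates, and there are $O(k^2)$ other variables.

We build the network from the program for $H$ by the chain rule. Create an input node for each of $b_1,\ldots,b_t$, and a node for each step. A sum or difference receives edges of weight $\pm1$ from its operands. A product receives an edge from each operand, weighted by the value of the other operand at $b=b^0$. Operands without a node contribute no edge. The sum over paths from input $j$ to the node of the $i$th coordinate of $H$ is then $(H_j)_i$. Join this node to output $j$ by an edge of weight $(u_j)_i$, for all $i\in[k]$ and $j\in[t]$. Finally, join input $t+1$ to output $t+1$ by an edge of weight $u_0(yD_0-1)$.

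The trace of this network is $\widetilde g$. One run of the program at $b=b^0$, followed by $O(1)$ steps, computes all its weights.
\end{proof}

To see that $\widetilde g$ retains the gradient of $g$, let $\Lambda$ be the closure of the set of triples $(z,\nabla_X\widetilde g,\nabla_z\widetilde g)$, as all variables of $\widetilde g$ range over $\C$.

\begin{lemma}\label{lem:covector}
For every $z^0$, there is a matrix $Y\in\C^{k\times k}$ of rank at least $\kappa$ such that
\[
\bigl(z^0,\ Y,\ \nabla_z\tr(Y^TE)(z^0)\bigr)\in\Lambda.
\]
\end{lemma}
\begin{proof}
Write $\sigma_1\geq\cdots\geq\sigma_k$ for singular values. For $0<\eta\leq1$ and $0\leq\delta\leq1$, define
\[
\Psi_{\eta,\delta}(\xi,a,y)=\sum_{i=1}^k\sqrt{\sigma_i(B)^2+\delta^2}+\|z-z^0\|^2+\eta\,\|(a,y)\|^2.
\]
Its sublevel sets are compact, so it has a minimum over $\W$. The first term equals $\tr\bigl((B^*B+\delta^2I)^{1/2}\bigr)$, which is smooth when $\delta>0$.

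Fix $\eta$. For all $\delta$, the minimizers lie in the compact subset of $\W$ on which $\Psi_{\eta,0}\leq\min_\W\Psi_{\eta,1}$. By Lemma~\ref{lem:rank}, $\sigma_\kappa(B)$ has a positive lower bound on this subset. Choose $\delta\in(0,\eta]$ below that bound, and take a minimizer. Let $z_\eta$ be its $z$-coordinate, and let $Y_\eta=\partial_X\Psi_{\eta,\delta}$ at this point. Differentiation gives
\[
Y_\eta^T=\tfrac12(B^*B+\delta^2I)^{-1/2}B^*,\qquad
\partial_z\Psi_{\eta,\delta}=\nabla_z\tr(Y_\eta^TE)(z_\eta)+\overline{(z_\eta-z^0)}.
\]
In particular, $\sigma_1(Y_\eta)\leq1/2$ and $\sigma_\kappa(Y_\eta)\geq1/\sqrt8$. The gradient of $\widetilde g$ with respect to $(\xi,a,y)$ is $h'^{\,T}u$, where $u=(u_1,\ldots,u_t,u_0)$. Hence Lemma~\ref{lem:multiplier} gives $(z_\eta,Y_\eta,\partial_z\Psi_{\eta,\delta})\in\Lambda$.

Now let $\eta\to0$. The projection of $\W$ is constructible and Zariski dense, so $\W$ has points with $(B,z)$ arbitrarily close to $(0,z^0)$. Comparing with these points shows that the minimum value tends to $0$, and so $z_\eta\to z^0$. A subsequence of $Y_\eta$ converges to a matrix $Y$ with $\sigma_\kappa(Y)\geq1/\sqrt8$. Since $\Lambda$ is closed, this matrix has the required property.
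\end{proof}

The matrix $Y$ may depend on $z^0$. We remove this dependence by giving up $k^2$ of the $M$ copies.

\begin{theorem}\label{thm:cover}
The polynomial $\widetilde g$ covers $g^{\oplus(M-k^2)}$.
\end{theorem}
\begin{proof}
The pairs $(z^0,Y)$ satisfying the conclusion of Lemma~\ref{lem:covector} form a constructible set that projects onto the space of $z$. Since $Y$ has $k^2$ coordinates, one fixed $Y$ of rank at least $\kappa$ works on an irreducible variety $U$ of codimension at most $k^2$ in that space. Choose a transcendence basis of the function field of $U$ among the coordinates. It omits at most $k^2$ of them. Thus there is a set $I\subseteq[M]$ of size $M-k^2$ such that the projection of $U$ to $(v^i,R_i,S_i)_{i\in I}$ is dense.

Let $V$ be the closure of the projection of $\Gamma(\widetilde g)$ to the variables $(v^i)_{i\in I}$ and their partial derivatives. For all $z\in U$, we have
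\[
\Bigl(v^i,\ \nabla_{v^i}\tr\bigl(S_iY^TR_i\,C(v^i)\bigr)\Bigr)_{i\in I}\in V.
\]
This is a closed condition on $(v^i,R_i,S_i)_{i\in I}$, so it holds for all their values. As $\rank Y\geq\kappa$, we can choose $R_i$ and $S_i$ so that $S_iY^TR_i$ is the identity. We conclude that $\Gamma(g)^{M-k^2}\subseteq V$.
\end{proof}

We restate the result in a form that can be iterated. A polynomial $f$ in $p_0\geq1$ variables is \emph{$(\kappa,q)$-compressible} if the following holds for every $\eta>0$. For some $L\geq1$, the polynomial $f^{\oplus L}$ is covered by a trace polynomial of order $\kappa$ with at most $(p_0+\eta)L$ variables and cost at most $qL$. By taking sums of copies, we can make $L$ as large as we wish. Also $q\geq1$, since the cost counts the variables.

\begin{corollary}\label{cor:compress}
There is an absolute constant $K\geq2$ such that, for the data structure fixed above and every $t$ satisfying \eqref{eq:t}, every $(\kappa,q)$-compressible polynomial is $(t+1,Kcq)$-compressible.
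\end{corollary}
\begin{proof}
Let $0<\eta<1$. Choose $g$ covering $f^{\oplus L}$ with at most $(p_0+\eta/3)L$ variables and cost at most $qL$, where $L\geq3k^2/\eta$. By Theorem~\ref{thm:cover}, $\widetilde g$ covers $f^{\oplus L'}$ for $L'=L(M-k^2)$. By Lemma~\ref{lem:cost}, it has at most $(p_0+2\eta/3)LM+O(k^2)$ variables and cost $O(cqLM+d)$. For large $M$, these are at most $(p_0+\eta)L'$ and $KcqL'$.
\end{proof}

\section{An incompressible trace on a layered graph}

In this section we construct a trace polynomial that cannot be compressed to a small order at a small cost, and we deduce the main theorem. We begin with a degree bound. Its important feature is that the exponent of $\kappa$ is the number of variables. Per copy of $f$, this number hardly changes in Corollary~\ref{cor:compress}, although the cost grows.

\begin{lemma}\label{lem:degree}
If $g$ is a trace polynomial of order $\kappa$ and cost $Q$ in $p$ variables, then $\deg\Gamma(g)\leq\kappa^p\,2^{O(Q)}$.
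\end{lemma}
\begin{proof}
Let $w_e$ be the weight of the edge $e$, and let $T_{i,j}$ be the total weight of the edges from $j$ to $i$. Let $J_{\rm in}$ and $J_{\rm out}$ be the $0$-$1$ matrices whose $\kappa$ columns mark the inputs and the outputs. The equations
\begin{equation}\label{eq:flow}
(I-T)U=J_{\rm in},\qquad(I-T)^TU'=J_{\rm out}
\end{equation}
determine $U$ and $U'$, which have $N\leq2\kappa Q$ elements in total. The transfer matrix is $J_{\rm out}^T(I-T)^{-1}J_{\rm in}$. Hence $\nabla g=\sum_e\mu_e\nabla w_e$, where $\mu_e=\sum_{l=1}^\kappa U'_{i,l}U_{j,l}$ for an edge $e$ from $j$ to $i$.

Let $V_0$ be the graph of the map that sends $v$ to the values of all steps of the program for the weights. It is irreducible of dimension $p$, and $\deg V_0\leq2^Q$ by (F1). Let $V_1\subseteq V_0\times\C^N$ be defined by \eqref{eq:flow}. These equations become linear under the Segre map, so (F1) and (F2) give
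\[
\deg V_1\leq2^Q\binom{N+p}{p}\leq2^Q\kappa^p\Bigl(1+\frac1\kappa\Bigr)^{N+p}\leq\kappa^p\,2^{O(Q)}.
\]

By the Baur--Strassen theorem \cite{BS}, the gradient of a polynomial computed by a division-free program of length $O(Q)$ has such a program too. Apply this to $\sum_e\mu_ew_e(v)$, with the $\mu_e$ as independent variables. We get a program of length $O(Q)$ that computes $\sum_e\mu_e\nabla w_e$ from $v$ and $\mu$. Adjoin to $V_1$ a coordinate for each $\mu_e$ and for each step of this program. Each is defined by one equation of degree at most $2$, so the degree grows by a factor $2^{O(Q)}$. The variety $\Gamma(g)$ is a linear projection of the result.
\end{proof}

The hard polynomial uses a layered graph with unique paths, in the style of Hesse \cite{Hesse}. We find a large minor of its incidence matrix by a trace argument like that of Chazelle and Lvov \cite{CL}.

\begin{lemma}\label{lem:hard}
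Let $\ell\geq16$ be an integer, and put $P=16\ell^{14}$. There are a trace polynomial $f_\ell$ of order $P$ and cost $O(P)$, in at most $2P$ variables, and an integer $\Delta\geq\ell^{P/12}2^{-3P/2}$ with the following property. For every vector $\lambda$ with no zero coordinate, the system $\nabla f_\ell=\lambda$ has at least $\Delta$ solutions.
\end{lemma}
\begin{proof}
Put $N=2\ell^3$, so that $P=N^4\ell^2$. Take layers $0,\ldots,2\ell$, each consisting of all pairs $(x,y)$ with $x,y\in\mathbb{Z}_N^2$. For each $i\in[\ell]$, a vertex $(x,y)$ outside the last layer has an edge to the next layer. The edge leads to $(x+(i,i^2),y)$ from an even layer, and to $(x,y+(i,i^2))$ from an odd layer. There are $2P$ edges.

Call a path through all layers \emph{straight} if it uses one value of $i$ in all even layers and one value in all odd layers. There are $P$ straight paths. Each has $2\ell$ edges, and each edge lies on $\ell$ of them.

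A straight path is the only path between its endpoints. Indeed, suppose it uses $i$ in the even layers, while another path uses $i_1,\ldots,i_\ell$. Then $\sum i_j=\ell i$ and $\sum i_j^2=\ell i^2$ modulo $N$, and hence over the integers. So $\sum(i_j-i)^2=0$. The same holds for the odd layers. It follows that two straight paths sharing two edges agree between these edges. Since two consecutive edges determine a straight path, distinct straight paths share at most one edge.

Let $J$ be the $P\times2P$ incidence matrix of straight paths and edges. The matrix $JJ^T$ has $2\ell$ on the diagonal. Its other elements are $0$ or $1$, with $2\ell(\ell-1)$ ones in each row. Its eigenvalues are therefore non-negative, with sum $2\ell P$ and sum of squares at most $6\ell^2P$. Let $r$ be the number of eigenvalues that are at least $\ell$. These sum to at least $\ell P$, so the Cauchy--Schwarz inequality gives $r\geq P/6$.

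By the Cauchy--Binet formula, the sum of the squares of the $r\times r$ minors of $J$ is the $r$th elementary symmetric function of the eigenvalues. It is thus at least $\ell^r$. There are at most $2^{3P}$ minors, so some $r\times r$ submatrix $J'$ satisfies
\[
\Delta:=|\det J'|\geq\ell^{P/12}2^{-3P/2}.
\]

Give each edge $e$ that indexes a column of $J'$ a variable weight $v_e$, and give the other edges weight $1$. For each straight path $\pi$, add an input with an edge to its first vertex, and an output with an edge of weight $1$ from its last vertex. The input edge has a variable weight $u_\pi$ if $\pi$ indexes a row of $J'$, and weight $0$ otherwise. This network has cost $O(P)$. By the uniqueness of paths, its trace is
\[
f_\ell=\sum_\pi u_\pi\prod_ev_e^{J'_{\pi,e}}.
\]
The monomial equations $\partial f_\ell/\partial u_\pi=\lambda_\pi$ have exactly $|\det J'|$ solutions $v$ with non-zero coordinates. For each of them, the remaining equations read $\sum_\pi J'_{\pi,e}\lambda_\pi u_\pi=v_e\lambda_e$, which is a non-singular linear system in $u$.
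\end{proof}

\begin{theorem}\label{thm:incompressible}
For large $\ell$, if $f_\ell$ is $(\kappa,q)$-compressible with $\kappa\leq P^{1/2160}$, then $q=\Omega(P\log P)$.
\end{theorem}
\begin{proof}
Let $p_0\leq2P$ be the number of variables of $f_\ell$, and apply the definition with $\eta=1/2$. We obtain $L$ and a trace polynomial $g$ such that the closure $V$ of a projection of $\Gamma(g)$ contains $\Gamma(f_\ell)^L$. The variety $V$ is irreducible, and Lemma~\ref{lem:degree} gives
\[
\dim V\leq(p_0+\tfrac12)L,\qquad\deg V\leq\kappa^{3PL}\,2^{O(qL)}.
\]

By Lemma~\ref{lem:hard}, the projection of $V$ to its $p_0L$ gradient coordinates is dense. The fiber over a general point therefore has dimension at most $L/2$, and its degree is at most $\deg V$. By the same lemma, this fiber contains a product of $L$ sets of $\Delta$ points each. Lemma~\ref{lem:grid} gives $\Delta^L\leq\Delta^{L/2}\deg V$. Taking logarithms and dividing by $L$, we get
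\[
\frac P{24}\log\ell-\frac{3P}4\leq3P\log\kappa+O(q).
\]
Since $P\leq\ell^{15}$, we have $3\log\kappa\leq\frac1{48}\log\ell$. Hence $q=\Omega(P\log\ell)=\Omega(P\log P)$.
\end{proof}

Corollary~\ref{cor:compress} and Theorem~\ref{thm:incompressible} now give the lower bounds.

\main*
\begin{proof}
Take $\ell$ large, and let $P$ be as above. The polynomial $f_\ell$ covers itself, so it is $(P,O(P))$-compressible.

For the first statement, put $\theta=1-\varepsilon/2$ and $r=\lceil16/\varepsilon\rceil\leq17/\varepsilon$. Let $\kappa_j=\lceil P^{\theta^j}\rceil$ for $0\leq j\leq r$. We have $e^{-17}\leq\theta^r\leq e^{-8}<1/2900$. Thus every $\kappa_j$ is at least $P^{e^{-17}}$, and $\kappa_r\leq P^{1/2160}$ for large $P$. Moreover, for $j<r$,
\begin{equation}\label{eq:round}
(\kappa_{j+1}-2)\kappa_j\geq\tfrac12\kappa_j^{2-\varepsilon/2}>s(2\kappa_j)+1,
\end{equation}
because $s(2\kappa_j)=O(\kappa_j^{2-\varepsilon})$ and $\kappa_j^{\varepsilon/2}\to\infty$. So \eqref{eq:t} holds with $\kappa=\kappa_j$ and $t=\kappa_{j+1}-1$. After $r$ applications of Corollary~\ref{cor:compress}, the polynomial $f_\ell$ is $(\kappa_r,q)$-compressible with $q=O(P)\cdot(Kc(2P))^r$. Theorem~\ref{thm:incompressible} gives
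\begin{equation}\label{eq:final}
\bigl(Kc(2P)\bigr)^{17/\varepsilon}=\Omega(\log P),
\end{equation}
where the hidden constant is absolute. For a given large $k$, choose the largest $\ell$ with $2P\leq k$. Then $\log P=\Theta(\log k)$ and $c(k)\geq c(2P)$, which proves the statement.

For the second statement, put $\beta=18\log(Kc)$, and suppose that $s(k)<k^{2-\beta/\log\log k}$ for all large $k$. Repeat the argument with $\varepsilon=\beta/\log\log(2P)$. We still have $s(2\kappa_j)\leq(2\kappa_j)^{2-\varepsilon}$, and $\kappa_j^{\varepsilon/2}\to\infty$ uniformly in $j$. Hence \eqref{eq:round} and \eqref{eq:final} hold. But the left side of \eqref{eq:final} is now $(\log(2P))^{17/18}$, a contradiction.

For the third statement, one round suffices. Condition \eqref{eq:t} holds with $\kappa=P$ and $t=\lfloor P^{1/2160}\rfloor-1$. Corollary~\ref{cor:compress} and Theorem~\ref{thm:incompressible} give $c(2P)=\Omega(\log P)$, and we pass to general $k$ as before.
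\end{proof}

This determines the exponent of the table size for linear-time algebraic queries over subfields of $\C$. It does not decide whether exactly $\Omega(k^2)$ elements are needed, or whether a table of size $k^{2-\varepsilon}$ slows queries by a power of $k$. The proof uses characteristic zero and directed graphs, so the corresponding questions for finite fields, including the lights out game, and for undirected graphs are not settled here.

\end{document}
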